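\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mapfr}{MAPF$_R$}
\newcommand{\con}[1]{\overline{\langle #1\rangle}}
\newcommand{\wait}[1]{\langle #1\rangle}

\title{A Two-Agent Proof that the Original\\ CCBS Algorithm is Incomplete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multi-Agent Path Finding in Continuous Time (\mapfr), agents may wait for
arbitrary real durations. Li, Chen, Vered and Harabor showed that
Continuous-time Conflict-Based Search (CCBS), as originally specified, is
incomplete under both interpretations of its constraints on waiting agents.
We give a short proof that uses one solvable instance with two agents and three
edges. With motion constraints, CCBS never terminates on this instance, because
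a forbidden wait can be replaced by two consecutive waits. With vertex range
constraints, its first expansion eliminates every solution. Neither failure
depends on conflict selection or tie-breaking. When the earliest conflict is
resolved first, the same instance also defeats the shifting constraints of
Li et al., for every choice of shifts.
\end{abstract}

\section{Introduction}

Multi-Agent Path Finding (MAPF) asks for collision-free paths that bring a team
of agents to their goals~\cite{stern}. Conflict-Based Search (CBS)~\cite{cbs}
solves the discrete-time problem optimally. It plans for each agent separately,
and it branches on a pair of constraints whenever two plans collide. The
\mapfr{} model gives the agents a shape and makes time continuous. Andreychuk
et al.~\cite{ccbs19,ccbs22} adapted CBS to this model, and claimed that their
algorithm, CCBS, returns an optimal solution on every solvable instance.

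Li, Chen, Vered and Harabor~\cite{li} refuted this claim. They identified two
interpretations of the constraint placed on a waiting agent, and their main
result is that CCBS is incomplete under both. For \emph{motion constraints},
they vary the duration of a wait to obtain infinitely many colliding plans below
the optimal cost. For \emph{vertex range constraints}, they follow several
levels of the search on an instance with three agents and six vertices, using
numerically computed clearance times. Combrink, Roselli and Fabian~\cite{occbs}
later gave another instance on which the CCBS implementation is suboptimal, and
a new branching rule that restores the guarantees. Wu, Zhao and Ren~\cite{wu}
illustrate the varying-duration argument and give a three-agent example, in a
different conflict model, in which the optimal solution is lost.

In this work we prove both halves of the result of Li et al.\ on a single
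two-agent instance, for any conflict selection and tie-breaking
(Theorem~\ref{thm:main}). Each half takes one observation.
\begin{itemize}
\item We cut a forbidden wait in two instead of lengthening it. No trajectory or
cost changes, so there is nothing to retime and no plans to count.
\item We let the moving agent itself block the exit of the waiting agent. No
third agent is needed, only the root has to be examined, and the clearance
computation becomes $\frac14+\frac14<1$.
\end{itemize}
Several ingredients come from Li et al. They park one agent on the only route of
another, and they point out that the lost solutions are those in which both
agents wait. Their discussion also remarks that a wait can be split in
uncountably many ways, although their proof does not use this. Wu et al.\ divide
long waits as part of their own branching rule.

We then treat two related statements of Li et al., neither of which is needed
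for Theorem~\ref{thm:main}. Their non-termination theorem for an arbitrary
search node follows from the same cutting argument, provided that the search
keeps selecting conflicts between a move and a wait
(Theorem~\ref{thm:general}). This proviso is implicit in their proof, and we
show that the statement is false without it. Finally, our instance makes their
\emph{shifting constraints} run forever when the earliest conflict is resolved
first (Theorem~\ref{thm:shift}).

\section{\mapfr{} Problem Definition}

An instance consists of a finite graph whose vertices are points in the plane,
and a set of agents, each with a start and a goal vertex. The agents are discs
of radius $r$. Two agents \emph{collide} when their centres are less than $2r$
apart.

A \emph{motion} is either a \emph{move} $(v,v')$, which traverses an edge in a
straight line at unit speed, or a \emph{wait} $\wait{v,d}$ at a vertex $v$ for a
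duration $d\in(0,\infty]$. We write $m@\tau$ for the motion $m$ started at time
$\tau$. A \emph{plan} is a finite sequence of motions, each starting when and
where the previous one ends. It begins at the agent's start at time $0$ and ends
with an infinite wait at the goal. As in~\cite{li}, a wait may follow a wait.

The \emph{trajectory} of a plan is the agent's position as a function of time.
The \emph{cost} of a plan is the time of final arrival at the goal, and costs
are summed over the agents. (Section~\ref{sec:discussion} considers other
conventions.) A \emph{solution} is a collision-free set of plans, one per agent.

A \emph{conflict} is a pair of timed motions of two agents that collide, while
executing them, during a non-empty open interval of time. The largest such
interval $I^c=(t_s,t_e)$ is the \emph{collision interval}. Agents do not collide
at their starts, so a collision can only begin during a move. We therefore
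consider only \emph{move--move} and \emph{move--wait} conflicts.

\section{Background}

\subsection{CBS with Continuous Time}

CCBS searches a \emph{Constraint Tree} (CT). A node $N$ holds a finite set of
constraints and, for each agent, a least-cost plan that satisfies them, supplied
by a low-level planner. The total cost of these plans is $N.g$. The root has no
constraints.

CCBS repeatedly selects a cheapest unexpanded node. If the node has no conflict,
its plans are returned. Otherwise CCBS selects a conflict and generates two
children, each of which adds a constraint on one of the two agents. A child in
which some agent has no plan is discarded. Constraints accumulate, so a child is
never cheaper than its parent.

\subsection{The Claims of CCBS}

A pair of constraints is \emph{sound} if every solution satisfies at least one
of them. The claims at issue are that CCBS generates only sound pairs, and that
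it is \emph{complete}: it returns a solution whenever one exists.

\subsection{Two Interpretations of the Constraints}

Let agent $a$ execute $m@\tau$ in the selected conflict. Its \emph{unsafe
interval} is the maximal interval $[\tau,\tau')$ of start times at which $m$
conflicts with the other timed motion. The \emph{motion constraint}
$\con{a,m,[\tau,\tau')}$ forbids $a$ to start $m$ in this interval. A moving
agent always receives this constraint. For a waiting agent there are two
interpretations~\cite{li}.
\begin{itemize}
\item \emph{Motion constraints.} A wait $\wait{v,d}$ is treated like any other
motion, so the constraint concerns only the duration $d$. Its unsafe interval is
bounded, because a wait cannot conflict with a move that has already ended.
\item \emph{Vertex range constraints.} Wait durations are computed as in Safe
Interval Path Planning~\cite{sipp}, so each stay at a vertex is a single wait.
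An agent $a$ waiting at $v$ receives the constraint $\con{a,v,I^c}$, which
forbids every wait at $v$ that overlaps $I^c$.
\end{itemize}

\section{A Two-Agent Counter Example}
\label{sec:instance}

Take $r=\frac12$ and the vertices
\[
C=(-1,0),\quad A=(0,0),\quad B=(1,0),\quad D=(2,0),\quad E=(0,2).
\]
There are three undirected edges, $AD$, $AE$ and $BC$, each of length $2$
(Figure~\ref{fig:instance}). Agent $a_1$ goes from $A$ to $D$. Agent $a_2$ has
$B$ as both its start and its goal.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.4]
\fill[orange!25] (0,0) circle (0.5);
\fill[blue!15] (1,0) circle (0.5);
\draw[thick,orange!80!black] (0,2)--(0,0.03)--(2,0.03);
\draw[thick,blue,dashed] (-1,-0.03)--(1,-0.03);
\foreach \x/\n in {-1/C,0/A,1/B,2/D}
  \fill (\x,0) circle (0.05) node[below=3pt] {$\n$};
\fill (0,2) circle (0.05) node[left=2pt] {$E$};
\node at (-0.22,0.23) {$a_1$};
\node at (1,0.27) {$a_2$};
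\end{tikzpicture}
\caption{Agent $a_1$ can reach only the solid edges, and $a_2$ only the dashed
edge. The edge $AD$ runs through the point $B$, and $BC$ runs through the point
$A$.}
\label{fig:instance}
\end{figure}

\begin{theorem}\label{thm:main}
This instance is solvable. However, for any conflict selection and tie-breaking:
\begin{enumerate}
\item[(a)] CCBS with motion constraints never terminates on it;
\item[(b)] CCBS with vertex range constraints eliminates every solution when it
expands the root.
\end{enumerate}
Hence CCBS is incomplete under both interpretations, and its constraints are
unsound under the second.
\end{theorem}

To solve the instance, move the agents one at a time:
\[
a_1: A\to E,\qquad a_2: B\to C,\qquad a_1: E\to A\to D,\qquad a_2: C\to B.
\]
During the second step their $y$-coordinates differ by $2$. At all other times
their $x$-coordinates differ by at least $1$.

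The root has cost $2$, and only one pair of trajectories has this cost: $a_1$
executes $(A,D)@0$ while $a_2$ stays at $B$. These trajectories collide exactly
during $(0,2)$. We prove (a) and (b) in the next two sections.

\section{Interpretation 1: Motion Constraints}

\begin{lemma}\label{lem:cut}
In any instance, let a node $N$ be split on a move--wait conflict using motion
constraints. Then the child that constrains the waiting agent admits plans with
the same trajectories as $N$. In particular, its cost is $N.g$.
\end{lemma}

\begin{proof}
Let $\wait{v,d}$ be the wait. The agent's plan in $N$ can violate the child's
constraints only through occurrences of this wait. Replace each occurrence by
$\wait{v,x}$ followed by $\wait{v,d-x}$, where $0<x<d$. The constraints name
only finitely many durations. If $d$ is finite, choose $x$ so that neither $x$
nor $d-x$ is named. If $d=\infty$, choose an unnamed $x$ so large that the
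second wait starts after all the (bounded) intervals in constraints on waits.
The new plan satisfies every constraint and has the same trajectory.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Every node of cost $2$ has the trajectories of the root. It therefore has a
conflict, and all its conflicts are move--wait conflicts. By
Lemma~\ref{lem:cut}, expanding it generates another node of cost $2$. No node is
cheaper, so CCBS expands nodes of cost $2$ forever.
\end{proof}

The same reasoning applies at a general node.

\begin{theorem}\label{thm:general}
In any instance, let $N$ be a node with a move--wait conflict, and suppose that
every solution satisfying its constraints costs more than $N.g$. Run CCBS with
motion constraints from $N$. Every run that selects only move--wait conflicts at
nodes of cost $N.g$ expands infinitely many nodes, and such a run always exists.
\end{theorem}

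\begin{proof}
No descendant of $N$ is cheaper than $N.g$, and none of cost $N.g$ is
conflict-free. By Lemma~\ref{lem:cut}, such a run always has an unexpanded node
of cost $N.g$, so it never stops. To obtain such a run, let the low-level
planner return the plan built in Lemma~\ref{lem:cut}, and expand that child
next. The same move conflicts with a piece of the old wait, so the step can be
repeated.
\end{proof}

This is Theorem~1 of~\cite{li} with the choice of conflicts made explicit. The
statement there does not mention this choice, but its proof considers only
splits on move--wait conflicts. Read as a claim about all runs, the statement is
false (Appendix~\ref{app:selection}).

\section{Interpretation 2: Vertex Range Constraints}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The only conflict at the root is between $(A,D)@0$ and $\wait{B,\infty}@0$. The
move conflicts with this wait whenever it is started, so the two constraints are
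\[
\con{a_1,(A,D),[0,\infty)}\qquad\text{and}\qquad\con{a_2,B,(0,2)}.
\]
Under the first, $a_1$ cannot reach $D$. Under the second, $a_2$ must leave $B$
at time $0$ along its only edge, so at time $\frac12$ it is at $(\frac12,0)$.
At that time $a_1$, whatever its plan, is at $(z,0)$ or $(0,z)$ for some
$0\le z\le\frac12$. The squared distance between the agents is at most
$\frac14+\frac14<1$, so they collide. Thus no solution satisfies either
constraint.
\end{proof}

Some variants of the vertex range constraint include the left endpoint of the
interval, extend it back to the start of the wait, or also forbid passing
through the vertex. They only forbid more, so the proof covers them too.

\section{Shift Constraints}

Li et al.\ also study a sound replacement for the pair above. Let a move
$m@\tau$ of $a_j$ conflict with a wait of $a_i$ at $v$, with collision interval
$I^c=(t_s,t_e)$. For a \emph{shift} $\delta\in[0,|I^c|]$, the \emph{shifting
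constraints} are
\[
\con{a_j,m,[\tau,\tau+\delta)}\qquad\text{and}\qquad
\con{a_i,v,(t_s+\delta,t_e)}.
\]
They observe that repeated shifts can shrink a collision interval forever
without removing it. We show that on our instance this happens below the optimal
cost, so that best-first search cannot escape it.

\begin{theorem}\label{thm:shift}
Suppose that CCBS resolves move--wait conflicts by shifting constraints, and
always selects a conflict whose collision interval starts earliest. Then it
never terminates on the instance of Section~\ref{sec:instance}, however the
shift is chosen at each expansion.
\end{theorem}

\begin{proof}
In every solution $a_1$ visits $E$, since otherwise the agents would exchange
their order while staying on the $x$-axis. Also, $a_2$ must leave $B$ and
return. So every solution costs at least $6+4=10$.

Consider three types of node, ignoring empty constraints and merging adjacent
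intervals.
\begin{enumerate}
\item[(0)] There are no constraints. The move $(A,D)@0$ conflicts with the wait
of $a_2$, and $I^c=(0,2)$.
\item[(1)] The only constraint is $\con{a_1,(A,D),[0,s)}$, with $0<s<2$. Now
$a_1$ waits until time $s$. The move $(A,D)@s$ conflicts with the wait of $a_2$,
and $I^c=(s,s+2)$.
\item[(2)] The constraints are that of type~1, $\con{a_2,B,J}$ for a non-empty
interval $J\subseteq(s,4)$, and $\con{a_2,(B,C),[0,u)}$ with $0\le u<s$. Now
$a_2$ waits until time $u$, then goes to $C$ and straight back. The earliest
conflict is between $(B,C)@u$ and the wait of $a_1$ at $A$, and $I^c=(u,s)$.
\end{enumerate}
These nodes cost $2$, $s+2$ and $s+u+6$ respectively, which is less than $10$ in
each case.

Expanding a node of one of these types generates another. If $\delta=0$ or
$\delta=|I^c|$, one new constraint is empty, and that child has the type of its
parent. Otherwise, type~0 has a child of type~1 with $s=\delta$; type~1 has a
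child of type~2 with $J=(s+\delta,s+2)$ and $u=0$; and type~2 has a child of
type~2 with $u$ replaced by $u+\delta<s$. Hence some unexpanded node always
costs less than $10$, and no solution is ever selected.
\end{proof}

We make no claim about other conflict selection rules. The theorem also does not
apply to the rule of Combrink et al.~\cite{occbs}. Their shifts are based on the
interval in which the agents would collide if the wait lasted for all time,
whereas $I^c$ is cut off when the wait ends.

\section{Discussion}
\label{sec:discussion}

We check that the failure of CCBS is not an artefact of three modelling choices.

\subsection{Touching Agents}

Our agents touch at time $0$, but Theorem~\ref{thm:main} also holds with
$2r=0.9$. The solution and the proof of (a) are unchanged. In (b) the collision
interval becomes $(0.1,1.9)$, so $a_2$ must leave $B$ by time $0.1$. At time
$0.5$ it is at $(x,0)$ with $0.5\le x\le0.6$, and $0.6^2+0.5^2<0.9^2$.

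\subsection{Charging for Waits at the Goal}

The cost of a plan may instead be defined as the end time of its last finite
motion. This does not affect Theorem~\ref{thm:main}(b). Nor does it affect
Lemma~\ref{lem:cut} and Theorem~\ref{thm:general} when the conflicts concerned
involve finite waits.

Theorem~\ref{thm:main}(a) remains true as well. Consider a node, such as the
root, whose constraints all concern waits of $a_2$ and have intervals inside
$[0,2)$. Two finite waits of unnamed durations, followed by
$\wait{B,\infty}@2$, give $a_2$ a plan of cost $2$. Leaving $B$ costs at least
$4$. So $a_2$ stays at $B$, and the node costs at most $4$, less than any
solution. Each of its conflicts is between $(A,D)@0$ and a wait of $a_2$, so
expanding it generates another such node.

\subsection{Forbidding Consecutive Waits}

Changing the model so that a wait cannot follow a wait does not rescue motion
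constraints. On our instance, the first split then sends $a_2$ to $C$ and back,
at total cost $6$. The second split has a child that forbids $a_1$ to start
$(A,D)$ in $[0,2)$, at total cost $8$. The third has a child that forbids
$\wait{A,2}@0$. At each step there is only one conflict to select, and all three
splits must take place before a solution can be returned. In the last child,
$a_1$ has plans of cost $4+\varepsilon$ for every $\varepsilon>0$, but none of
cost at most $4$. The least-cost plan that CCBS requires does not exist.

\section{Conclusion}

Two agents and three edges suffice to show that the original CCBS is incomplete
under both interpretations. A motion constraint on a wait excludes no
trajectory, so the search can stall. A vertex range constraint can force an
agent out of its vertex before its exit can be cleared, so the search can lose
every solution. The instance can be checked by hand, and may be useful as a test
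for new branching rules.

\appendix
\section{Conflict Selection in Theorem~\ref{thm:general}}
\label{app:selection}

We give a root node that satisfies the hypotheses of Theorem~\ref{thm:general},
but from which CCBS terminates if it selects a move--move conflict.

Take $r=\frac12$ and a graph with two edges. Agent $a_1$ travels along the
first, from $(-\frac32,0)$ to $(2,0)$. Agent $a_2$ travels along the second,
from $(0,-2)$ to $(0,0)$. Suppose that they reach the origin at times $p$ and
$q$ respectively. While both are moving we have $t\le q$, and their squared
distance at time $t$ is $(t-p)^2+(t-q)^2$. Minimising over $t$ shows that the
two moves conflict exactly when $-1<q-p<\sqrt2$.

At the root $q-p=\frac12$, so the moves conflict. There is also a move--wait
conflict during $(2,\frac52)$. Splitting on the move--move conflict delays
either $a_1$ by $\frac32$ or $a_2$ by $\sqrt2-\frac12$. The second child is the
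cheaper one. It is also conflict-free: $a_2$ first waits at distance $2$ from
the $x$-axis, the moves no longer conflict, and $a_1$ is $\sqrt2$ past the
origin when $a_2$ arrives there. This solution is optimal, because any solution
must either bring $q-p$ out of $(-1,\sqrt2)$ or pay at least $4$ for extra
traversals. The optimal cost therefore exceeds the cost of the root, yet CCBS
returns an optimal solution after one split.

\end{document}
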